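# Generalization Without Capacity Control: SGD and Weight Decay on a Fully-Connected First Layer with High-Dimensional Noisy Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with batch size $B$, learning rate $\mu$ and weight decay $\lambda$ keeps a fully-connected weight matrix close to rank $K$, where $K$ is $B/(\mu\lambda)$ times a logarithm. We show that the same number can control the generalization gap of arbitrarily large networks. We assume that the input enters only through a fully-connected first layer, whose output is stochastically rounded or slightly noisy, and that each input consists of a signal and $d$ independent Gaussian coordinates. The remaining layers, and the rule that trains them, are arbitrary.

For $m$ examples visited in a fixed order, the expected gap is $O(K\log d/\min(m,d))$ plus a signal term, which is $\sqrt{N/m}$ when the labeled signal takes $N$ values. The training time, the precision and the norm of the first layer enter only through the logarithm in $K$. For $E$ reshuffled epochs, the first term becomes $O(EK^2/m+EK\log d/d)$. Within this class of learners, the fixed-order threshold $K\approx\min(m,d)$ is sharp up to logarithms, and the term $EK^2/m$ is necessary.

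## 1. Introduction

Neural networks trained with stochastic gradient descent (SGD) can fit random labels, even when the inputs are pure Gaussian noise (Zhang et al., 2017). Repeated passes over the data can cause overfitting already in convex problems (Vansover-Hager et al., 2025). A guarantee for networks of unrestricted size must therefore come from the way they are trained.

One candidate is the low-rank bias. By unrolling the updates, Galanti et al. (2022) showed that SGD with weight decay keeps each fully-connected weight matrix close to a sum of about $B/(\mu\lambda)$ recent rank-one gradients. They proposed that this bias could be an ingredient in a theory of generalization, and supported the proposal with experiments. Related work reads the weights as a moving average of updates (Wang & Aitchison, 2024) and studies when networks forget their initialization (Das et al., 2026).

Neither low rank nor averaging gives a bound by itself. A frozen rank-one layer followed by a lookup table memorizes any generic dataset, and recent gradients depend on old examples through the rest of the network. Existing bounds accordingly restrict the whole network. Those based on low rank count the remaining parameters (Arora et al., 2018; Chen et al., 2024). Stability and noise-based bounds require regular gradients and typically deteriorate polynomially with training time (Hardt et al., 2016; Pensia et al., 2018; Ma et al., 2026). Wang et al. (2026) treat full-batch descent with weight decay under regularity assumptions on every layer.

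The closest work is that of Park et al. (2022). They obtain time-uniform bounds by showing that the iterate is nearly determined by the last few updates. This requires the entire update to be approximately piecewise contractive, and the bound grows with the number of pieces.

**Contributions.** We prove a generalization bound in which only the first layer forgets. The later layers may have any width, depth and norm, and may store everything they ever receive. The first layer must be fully connected, have finite output precision, and be trained by plain SGD with constant hyperparameters.

The mechanism is that such a layer reveals only the inner products of an input with the $K$ most recent examples. In high dimension these do not suffice to recognize an example that was seen earlier. For inputs with $d$ Gaussian noise coordinates and a fixed data order, Thm. 3.3 shows that the noise is not memorized whenever $K\log d\ll\min(m,d)$. Up to logarithms, this is the whole range in which a rank bound of $K$ is informative for a matrix built from $m$ vectors in $\mathbb R^d$. The theorem also covers arbitrary orders, at a cost in the number of epochs. Thm. 3.4 gives a weaker bound for general distributions, including anisotropic Gaussian mixtures, and Sec. 4 gives lower bounds.

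The main tool is Lem. 3.2, on a Gaussian Gram matrix observed along the edges of a graph. Brennan et al. (2021) study when all the observed entries are jointly close to independent Gaussians. Their theorem needs $d$ to exceed the number of triangles, which is of order $mK^2$ here. We show that typical *unobserved* entries are nearly independent of the observed ones once $d$ exceeds the maximum degree by a logarithmic factor.

## 2. Problem Setup

The training set $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $P$. We evaluate the final network with any loss taking values in $[0,1]$, such as the classification error. It need not be the loss used for training. We write $L_P$ and $L_S$ for the expected and empirical risks of the final network, averaged over any randomness used in prediction. The generalization gap is $L_P-L_S$.

**Optimization.** Training runs for $T$ steps with batch size $B$ dividing $m$, so there are $E=\lceil TB/m\rceil$ epochs. Each epoch splits $[m]$ into a sequence of batches, independently of the data. We denote the batch at step $t$ by $S_t$. The order is *fixed* if all epochs use the same sequence. We set $\rho=1-2\mu\lambda\in(0,1)$.

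**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathrm{TV}$ for total variation distance and $I$ for mutual information. The letter $C$ denotes absolute constants.

### 2.1. Architectures

**First layer.** The input enters only through $Wx$, where $W$ has any number $h$ of rows. The rest of the network receives a random vector $Q(Wx)$, drawn afresh at each evaluation. We assume that, for some $\sigma>0$,
$$\mathrm{TV}\big(Q(z),Q(z')\big)\le\|z-z'\|/\sigma .$$
This holds for $Q(z)=z+\mathcal N(0,\sigma^2I)$, and for stochastic rounding of each coordinate to a grid of spacing $\sigma\sqrt h$.

**Head.** We call everything after the first layer the *head*. At step $t$ it receives $(Q(W_tx_u),y_u)_{u\in S_t}$, updates its state by any randomized rule, and returns vectors $\delta_{t,u}\in\mathbb R^h$. The first layer is updated by
$$W_{t+1}=\rho W_t-\mu\sum_{u\in S_t}\delta_{t,u}x_u^\top. \tag{1}$$
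After training, the head predicts from $Q(W_Tx)$. The matrix $W_0$ and the initial state of the head are independent of $S$.

When $\delta_{t,u}$ is the backpropagated gradient of the batch loss, (1) is SGD with the penalty $\lambda\|W\|_F^2$. The head may contain biases, residual blocks, attention, batch normalization and dropout, and may use any loss and optimizer.

**Window.** Let $M\ge\sigma$ satisfy $\mathbb E\|W_t\|^2\,\mathbb E\|x\|^2\le M^2$ for all $t\le T$. Define
$$k=\left\lceil\frac{1}{2\mu\lambda}\log\frac{m(TB+1)M}{\sigma}\right\rceil,\qquad K=Bk. \tag{2}$$
This is the rank bound of Galanti et al. (2022), at an accuracy matched to the precision $\sigma$. Throughout Sec. 3 we assume $T\ge k$.

## 3. Theoretical Results

We first replace $W_t$ by its last $k$ updates. The head then sees only a sparse set of inner products between examples. We show that these say almost nothing about the new inner products needed to evaluate the final network on a typical training example.

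The *truncated run* uses the same head but replaces $W_t$ by
$$\bar W_t=\mathbf 1_{\{t<k\}}\,\rho^tW_0-\mu\sum_{j=\max(0,t-k)}^{t-1}\rho^{t-1-j}\sum_{u\in S_j}\delta_{j,u}x_u^\top,$$
where the vectors $\delta$ are those returned during that run.

**Lemma 3.1.** *The true and truncated runs can be coupled so that their values of $L_P$ differ by at most $1/m$ in mean absolute value. The same holds for $L_S$, and for any risk evaluated on inputs whose marginal law is that of $x$.*

*Proof.* Use the same initialization and head randomness, and couple the outputs of $Q$ maximally. Until the first disagreement, the runs have the same vectors $\delta$. Unrolling (1) then gives $W_t-\bar W_t=\rho^kW_{t-k}$ for $t\ge k$, while the difference is zero for $t<k$.

By Cauchy–Schwarz, a given evaluation is the first to disagree with probability at most $\rho^kM/\sigma$. Training makes $TB$ evaluations. If all of them agree, the final losses at an input $x$ differ by at most $\rho^k\|W_{T-k}\|\|x\|/\sigma$. The total is at most $(TB+1)\rho^kM/\sigma\le1/m$. ∎

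We now condition on the order of the batches. Let $H$ be the graph on $[m]$ that joins two distinct examples if they occur at most $k$ steps apart. Let $U_0$ and $U$ be the examples in the first and last $k$ batches. Both are cliques of size at most $K$.

Let $Z$ consist of $U_0$, $U$, the neighbors of $U$, and the examples with two occurrences at most $k$ steps apart. An example of the last kind lies in the final $k$ batches of some epoch. Counting gives

| Order | Maximum degree of $H$ | Size of $Z$ |
|---|---|---|
| Fixed | $\le 3K$ | $\le 4K$ |
| Arbitrary | $\le 3EK$ | $\le 6EK^2$ |

During truncated training, an input $x_i$ with $i\notin Z$ matters only through its inner products with its neighbors in $H$. The final prediction on $x_i$ uses its inner products with $U$, and none of those has been observed. The next lemma, proved in Appendix A, bounds what can be inferred about them.

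**Lemma 3.2.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. $\mathcal N(0,I_d)$ with $d\ge2$, and put $R=\lceil\log_2d\rceil$. Let $H$ be any graph on $[m]$ with degrees at most $D$, where $1\le D\le d/(8R)$, and let $U$ be a clique.*

*Let $w^{(i)}$ be the coordinates of $\xi_i$ along the Gram–Schmidt basis of $(\xi_u)_{u\in U}$. Let $O_i$ consist of $\langle\xi_u,\xi_v\rangle$ for all edges $uv$, and $\|\xi_u\|$ for all $u\ne i$. For every $i$ that is neither in $U$ nor adjacent to it,*
$$I(w^{(i)};O_i)\le\frac{6|U|D}{d^2}+b_i .$$
*Here $b_i\ge0$, $\sum_ib_i\le2|U|D^2/d$, and $b_i=0$ if the distance from $i$ to $U$ exceeds $R+1$.*

For the main theorem, let $x=(s,\xi)$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $(s,y)$. The law of $(s,y)$ is arbitrary. Let $L_S^\circ$ be the risk on the training examples after each $\xi_i$ is replaced by fresh noise, averaged over that noise. Then $L_S^\circ-L_S$ is the part of the gap that comes from memorizing the noise.

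To describe the signal, take any random variable $c\in[N]$ that determines $y$, with $(s,y,c)$ independent of $\xi$. For example, $c$ may record the label together with a mixture component or a cell of a partition. Put
$$\varepsilon^2=\mathbb E\langle s_0,s-s'\rangle^2,$$
where $s'$ is a conditionally independent copy of $s$ given $c$, and $s_0$ is an independent copy of $s$.

**Theorem 3.3.** *Let $x=(s,\xi)$ be as above, with $d\ge2$, and define*
$$\eta=\frac{K\log d}{\min(m,d)}\ \text{ for a fixed order},\qquad \eta=\frac{EK^2}{m}+\frac{EK\log d}{d}\ \text{ for an arbitrary order}.$$
*For every network of Sec. 2.1,*
$$\big|\mathbb E[L_S^\circ-L_S]\big|\le C\eta,\qquad \mathbb E|L_S^\circ-L_S|\le C\sqrt\eta, \tag{3}$$
$$\mathbb E|L_P-L_S^\circ|\le C\eta+\sqrt{N/m}+2\varepsilon\sqrt{K/d}. \tag{4}$$
*In particular,*
$$\big|\mathbb E[L_P-L_S]\big|\le C\eta+\sqrt{N/m}+2\varepsilon\sqrt{K/d}.$$

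*Proof.* Put $D=4K$ for a fixed order and $D=4EK$ otherwise. We may assume $d\ge8RD$, since otherwise $\eta$ is bounded below by an absolute constant. By Lem. 3.1 it suffices to treat the truncated run.

*Step 1: what the head knows.* Let $\mathcal T$ consist of the final state of the head, all vectors $\delta$, all pairs $(s_u,y_u)$, and the Gram matrix of $(\xi_u)_{u\in U}$.

Training uses the noise vectors in three ways:

- through inner products along edges of $H$;
- through the norms of vectors indexed by $Z$;
- through the terms $W_0x_u$ for $u\in U_0$.

The vectors $(\xi_u)_{u\in U_0}$ are determined by their Gram matrix and their Gram–Schmidt frame. By rotation invariance, that frame is independent of the Gram matrix of all of $\xi_1,\dots,\xi_m$.

Hence, for $i\notin Z$, the variable $\mathcal T$ is a function of $O_i$ and of variables jointly independent of the full Gram matrix. These are the frame, the pairs $(s_u,y_u)$, the initialization, and the random seeds of $Q$ and the head. Each $w^{(i)}$, on the other hand, is a function of the full Gram matrix.

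*Step 2: the final prediction.* Write the Gram matrix of $(\xi_u)_{u\in U}$ as $\Lambda\Lambda^\top$, with $\Lambda$ its Cholesky factor. Let $\mathsf S$ have rows $s_u^\top$, $u\in U$. If $\xi$ has coordinates $w$ along the Gram–Schmidt basis of $U$, then
$$\big(\langle x_u,(s,\xi)\rangle\big)_{u\in U}=\mathsf Ss+\Lambda w. \tag{5}$$
This vector and $\mathcal T$ determine $\bar W_Tx$. The loss is therefore a function $\Phi_{\mathcal T}(s,y,w)\in[0,1]$. Let $\phi_{\mathcal T}(s,y)$ be its average over $w\sim\mathcal N(0,I)$. Then
$$L_S-L_S^\circ=\frac1m\sum_i\Delta_i,\qquad \Delta_i=\Phi_{\mathcal T}(s_i,y_i,w^{(i)})-\phi_{\mathcal T}(s_i,y_i).$$

*Step 3: the noise.* Fix $j\in[m]$, and form $H_j$ by joining $j$ to every other vertex of $U$. Its degrees are at most $D$, and its observations also determine $w^{(j)}$.

For $i\notin Z\cup\{j\}$, let $\tau_i$ be the total variation distance between the joint law of $w^{(i)}$ and $(\mathcal T,w^{(j)})$ and the product of their two marginals. Step 1, data processing, Pinsker's inequality and Lem. 3.2 for $H_j$ give
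$$\tau_i\le\frac{\sqrt{3KD}}{d}+\min(1,\sqrt{b_i}).$$
Set $\tau_i=1$ for the remaining $i$. Under the product law, $\Delta_i$ and $\Delta_i\Delta_j$ have mean zero, because $w^{(i)}$ is standard Gaussian. So both have expectation at most $2\tau_i$ in absolute value.

For a fixed order, at most $2(2R+3)K$ vertices lie within distance $R+1$ of $U$ in $H_j$, and all other $b_i$ vanish. For an arbitrary order,
$$\frac1m\sum_i\sqrt{b_i}\le\sqrt{\frac{2KD^2}{md}}\le\frac{KD}{m}+\frac Dd .$$
With the bounds on $|Z|$, both cases give $\frac1m\sum_i\tau_i\le C\eta$. This proves the first part of (3). Averaging also over $j$ gives $\mathbb E(L_S-L_S^\circ)^2\le C\eta$, which proves the second part.

*Step 4: the signal.* By (5), changing $s$ amounts to shifting the Gaussian vector $w$. Therefore
$$|\phi_{\mathcal T}(s,y)-\phi_{\mathcal T}(s',y)|\le\tfrac12\|\Lambda^{-1}\mathsf S(s-s')\|.$$
The inverse Wishart mean is $\mathbb E(\Lambda\Lambda^\top)^{-1}=I/(d-|U|-1)$. So if $(s,s')$ is the pair in the definition of $\varepsilon$ and is independent of $(x_u)_{u\in U}$, the right side has expectation at most $\varepsilon\sqrt{K/d}$.

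Let $\psi_{\mathcal T}(c)$ be the average of $\phi_{\mathcal T}$ under the conditional law of $(s,y)$ given $c$. Replacing $\phi_{\mathcal T}$ by $\psi_{\mathcal T}$ costs at most $\varepsilon\sqrt{K/d}$ in mean absolute value, both for a test example and for each training example outside $U$. The examples in $U$ contribute at most $K/m$.

Finally, the empirical and population means of $\psi_{\mathcal T}$ differ by at most the total variation distance between the empirical and true laws of $c$. Its expectation is at most $\frac12\sum_a\sqrt{\Pr(c=a)/m}\le\sqrt{N/m}$. This proves (4). ∎

For a given $M$, the bound improves with a smaller batch size, a higher learning rate or stronger weight decay. These are the same changes that lower the rank bound. With a fixed order, it remains useful for a super-polynomial number of epochs, since $T$ enters only through (2).

For Gaussian inputs with random binary labels, $N=2$ and $\varepsilon=0$. The expected training error is then at least $\frac12-C\eta-\sqrt{2/m}$, whatever the head.

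Next, consider a mixture of $n$ unit-covariance Gaussians with centers of norm at most $r$, and noisy binary labels that depend on the component. Take $s$ to be the projection of $x$ onto the span of the centers. Then $N=2n$ and $\varepsilon^2\le2(r^2+n)$.

This regime leaves room for learning. For two opposite centers with opposite majority labels, a moving average of $yx$ approaches the Bayes error once $r^2\gg\sqrt{d/K}$, up to logarithms. The signal term vanishes as long as $r^2\ll d/K$.

Isotropy is needed for the sharp dependence on $d$, but the mechanism works without it. Let $P$ be any distribution, and let $c\in[N]$ be any latent variable that determines $y$. Draw independent inputs $x_1,\dots,x_n$ and a further pair $(x,c)$. Consider the conditional law of $(\langle x_j,x\rangle)_{j\le n}$ given $x_1,\dots,x_n$ and $c$. Define $\kappa_n$ as the expected total variation distance between this law and the product of its marginals.

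**Theorem 3.4.** *Put $(\zeta,D)=(K/m,\,4K)$ for a fixed order and $(\zeta,D)=(EK^2/m,\,4EK)$ for an arbitrary order. For every $P$ and every network of Sec. 2.1,*
$$\big|\mathbb E[L_P-L_S]\big|\le C\zeta+3\kappa_D+\sqrt{N/m}.$$
*If $x$ given $c$ is Gaussian with any mean and any nonsingular covariance $\Sigma_c$, then $\kappa_D\le2D/\sqrt{d_{\rm eff}}$, where*
$$1/d_{\rm eff}=\mathbb E\cos^2\angle\big(\Sigma_c^{1/2}x_1,\Sigma_c^{1/2}x_2\big).$$

*Proof.* Pass to the truncated run. Fix $i\notin Z$, and condition on $c_i$ and all other examples. Training uses the inner products of $x_i$ with its neighbors, and the final prediction uses those with $U$. These are disjoint groups of total size at most $D$.

By the triangle inequality, the two groups are on average within $3\kappa_D$ of being independent. If they were independent, the expected loss on example $i$ would equal the expectation of $\psi(c_i)$, where $\psi(c)$ is the test loss conditional on $c$. The last paragraph of Step 4 bounds the difference between $\frac1m\sum_i\psi(c_i)$ and $L_P$. The indices in $Z$ and the truncation together cost $C\zeta$.

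In the Gaussian case, the inner products are conditionally Gaussian. Their correlation matrix $\Gamma$ has the stated cosines off the diagonal. If $\|\Gamma-I\|_F\le\frac12$, the relative entropy from the product law is $-\frac12\log\det\Gamma\le\frac12\|\Gamma-I\|_F^2$. By Pinsker's inequality in that case, and trivially otherwise, the distance is at most $2\|\Gamma-I\|_F$. Since $\mathbb E\|\Gamma-I\|_F^2\le D^2/d_{\rm eff}$, the claim follows. ∎

## 4. Lower Bounds

We now examine separately how Thm. 3.3 depends on the sample size, the dimension and the data order.

### 4.1. Setup

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $y$ be an independent uniform sign. We use the classification error, so $L_P=\frac12$ for every predictor. We take $W_0=0$, $2\mu\lambda\le\frac12$ and $Q(z)=z+\mathcal N(0,\sigma^2I)$.

The first example is an ordinary linear unit. The other two use lookup tables as heads, so they establish sharpness for the class in Sec. 2.1 rather than for heads trained by backpropagation.

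### 4.2. Results

**The window and the sample size.** The term $K/m$ cannot be improved beyond logarithmic factors, and weight decay is necessary.

**Proposition 4.1.** *Let $K_0=B/(2\mu\lambda)$, with $K_0=\infty$ if $\lambda=0$. Suppose $d\ge\min(m,K_0)$ and $\sigma\le\mu/B$. After one epoch on the loss $-y\langle w,x\rangle$, a linear unit has expected gap at least $\min(1,K_0/m)/C$.*

*Proof.* The final weight is $w=\frac\mu B\sum_i\rho^{a_i}y_ix_i$, where $a_i$ is the number of steps after example $i$ is used. Given $(x_i,y_i)$, the variable $\frac B\mu y_iQ(\langle w,x_i\rangle)$ is Gaussian with mean $\rho^{a_i}\|x_i\|^2$. Its variance is at most $d\|x_i\|^2+1$, since $\sum_j\rho^{2a_j}\le\min(m,K_0)$. Thus every example is classified correctly with probability at least $\frac12$.

At least $\min(m,K_0)$ examples have $\rho^{a_i}\ge\frac14$. For each of them, $\|x_i\|^2\ge d$ with probability bounded below. On that event the mean exceeds one sixth of the standard deviation. ∎

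**The dimension and the data order.** Memorization also becomes possible when $K$ exceeds a multiple of $d$, however large $m$ is. Under reshuffling it becomes possible when $EK^2$ exceeds $m$, however large $d$ is.

**Proposition 4.2.** *Let $B=1$, $T=Em$ with $E\ge2$, $n=dT$ and $\sigma\le n^{-100}$. Define $K$ by (2) with $M=d\sqrt T$, and suppose $K<m$. There are networks as in Sec. 2.1, satisfying this bound $M$, with the following gaps.*

*(a) For a fixed order and $K\ge10d$,*
$$\mathbb E[L_P-L_S]\ge\tfrac12-C/n.$$

*(b) For independent uniform reshuffling,*
$$\mathbb E[L_P-L_S]\ge\tfrac12\big(1-e^{-(E-1)K^2/(26m)}\big)-C/n.$$

*Proof.* Use $h=T$ rows, and let the head return $\delta_t=-e_t/\mu$, where $e_t$ is the $t$-th standard basis vector. Each row stores one decaying input, so $\mathbb E\|W_t\|^2\le Td$, as required.

Put $J=\lfloor\log(1/\sigma)/(8\mu\lambda)\rfloor$. Then $\rho^J\ge\sqrt\sigma$ and $34\le J\le K\le5J$. After rescaling, the head reads the inner products of the current input with the previous $J$ inputs, with noise of standard deviation at most $n^{-50}$. Except with probability $C/n$, all readings during training and one final query have error at most $n^{-40}$.

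(a) Split the previous $2d$ inputs into the rows of two square matrices $X_1,X_2$. Then
$$\|x\|^2=(X_1x)^\top(X_2X_1^\top)^{-1}(X_2x),$$
and the head has read every entry of the three factors.

Except with probability $C/n$, the following all hold:

- Every training input has norm at most $n$, by Markov's inequality.
- The squared norms are pairwise at least $n^{-3}$ apart, since the $\chi^2_d$ density is at most one.
- In each matrix $X_1,X_2$ that occurs, every row is at distance at least $n^{-2}$ from the span of the others. Each such distance has the law of $|\mathcal N(0,1)|$.

The last event gives $\|X_1^{-1}\|,\|X_2^{-1}\|\le n^3$. The head therefore computes $\|x\|^2$ with error at most $Cn^{-21}$. It stores these values with their labels during the second epoch, and predicts by the nearest stored value.

(b) The head stores each reading of $\langle x_u,x_v\rangle$ together with $y_uy_v$. Suppose the reading between a query and one of the last $J$ examples, $u$, is within $3n^{-40}$ of a stored value. The head then predicts $y_u$ times the stored sign. If there is no match, it tosses a coin.

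The values $\langle x_u,x_v\rangle$, $u\le v$, are pairwise at least $n^{-5}$ apart except with probability $Cm^4n^{-5}\le C/n$. To see this for two of them, condition on all inputs except one that occurs in only one of the two. The resulting conditional density has a supremum of bounded expectation. On this event every match gives the correct label.

Example $i$ has a match if, in an earlier epoch, it was within $J$ steps of another example that is among the final $J$. Condition on the last epoch. Each earlier epoch independently gives $i$ a uniformly random set of at least $J$ such neighbors. The probability of no match is thus at most $\exp(-(E-1)J(J-1)/m)$, and $J(J-1)\ge K^2/26$. ∎

The same construction with $\sigma=0$ reads inner products at every lag. Some limit on precision is therefore needed when the head is unrestricted.

## 5. Conclusions

For a finite-precision, fully-connected first layer and inputs with high-dimensional Gaussian noise, the window that bounds the rank also bounds how much of the noise any head can memorize. What matters is that the row space is both small and continually replaced. The data order affects this replacement: a fixed order permits very long training, whereas reshuffling gradually exposes the Gram matrix.

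The results have three main limits. They concern the gap of the final network and do not guarantee a small training error. They do not cover a convolutional first layer. They also require $K$ to be below the input dimension, so they give no numerical bound for the CIFAR10 experiments of Galanti et al. (2022). Extending the argument to hidden layers, whose inputs change during training, is the natural next question.

## Appendix A. Proof of Lemma 3.2

We eliminate vertices one at a time, gaining a factor of order $1/d$ at each step. Summing contraction factors along paths is familiar from information percolation (Evans & Schulman, 1999; Polyanskiy & Wu, 2020). Gram–Schmidt coordinates and the chain rule are also used by Brennan et al. (2021).

**Two standard facts.** First, let $X\sim\mathcal N(0,I_n)$, let $O$ be any random variable, and let $u$ be a uniform unit vector independent of $(X,O)$. Then
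$$I(\langle u,X\rangle;O,u)\le I(X;O)/n. \tag{6}$$
Indeed, for any orthonormal basis the coordinates $\langle u_j,X\rangle$ are independent, so $\sum_jI(\langle u_j,X\rangle;O)\le I(X;O)$. Average over a uniformly random basis, and note that $\langle u,X\rangle$ is independent of $u$.

Second, for independent chi-square variables and $n>2$, with $\mathsf h$ the differential entropy,
$$\tfrac12\mathbb E\log\big(1+\chi_q^2/\chi_n^2\big)\le\frac{q}{2(n-2)},\qquad \mathsf h(\chi^2_{n+q})-\mathsf h(\chi^2_n)\le\frac qn. \tag{7}$$
The first inequality uses $\log(1+t)\le t$. For the second, the entropy of a Gamma law with shape $a\ge1$ has derivative $1-(a-1)\psi_1(a)$ in $a$. This is at most $1/a$, because the trigamma function satisfies $\psi_1(a)\ge1/a$.

**Configurations.** Fix $i$, and write $\partial v$ for the neighbors of $v$ in $H$. A *configuration* is a triple $(G,\mathcal C,v)$ such that:

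- $G$ is a graph on a subset of $[m]$ containing $i$;
- $\mathcal C\cup\{v\}$ is a clique of $G$ that does not contain $i$;
- the neighbors of $i$ in $G$ are exactly $\mathcal C\cup\partial i$, and $v$ is not among them.

Let $O_G$ consist of the inner products along the edges of $G$ and the norms at all its vertices except $i$. Let $o$ be the unit vector along the component of $\xi_v$ orthogonal to $(\xi_u)_{u\in\mathcal C}$. Put
$$Y=\langle o,\xi_i\rangle,\qquad \iota(G,\mathcal C,v)=I(Y;O_G).$$
The variable $Y$ is standard Gaussian.

For $v\in U$, the *root configuration* takes $\mathcal C$ to be the earlier elements of $U$, and $G$ to be $H$ with $i$ joined to $\mathcal C$. The coordinates of $w^{(i)}$ are independent. By the chain rule, $I(w^{(i)};O_i)$ is the sum of $\iota$ over the $|U|$ root configurations.

We verify below that $v$ has at most $(R+1)D$ neighbors in every configuration we use. All residual dimensions in the next two steps are then at least $d-(R+2)D\ge d/2+2$.

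**A crude bound.** Reveal all $\xi_u$ with $u\ne i$, and the inner products of $\xi_i$ with the vectors indexed by $\mathcal C\cup\partial i$. This determines $O_G$.

Conditionally, $Y$ is Gaussian. Since $v\notin\partial i$, its variance has the law of $\chi_n^2/(\chi_q^2+\chi_n^2)$, where $q=|\partial i\setminus\mathcal C|\le D$ and $n=d-|\mathcal C|-q$. By (7),
$$\iota(G,\mathcal C,v)\le D/d. \tag{8}$$

**Eliminating a vertex.** Split the neighbors of $v$ in $G$ that lie outside $\mathcal C$ into the set $A$ of those in $\partial i$ and the set $F$ of the rest. Order both sets. Form $G'$ by deleting $v$ and making $\mathcal C\cup A\cup F$ a clique.

For $f\in F$, define a child configuration with clique $\mathcal C\cup A\cup F_{<f}$ and distinguished vertex $f$. Its graph is $G'$ with $i$ joined to $F_{<f}$. Write $\iota_f$ for its information. We claim that
$$\iota(G,\mathcal C,v)\le\frac{|A|}{d}+\frac{4D}{d^2}+\frac2d\sum_{f\in F}\iota_f. \tag{9}$$

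Apply Gram–Schmidt to the vectors indexed by $\mathcal C,A,F$, in that order. Complete the result with a uniformly random orthonormal basis of the orthogonal complement. In this basis, write
$$o=\big(0,\ a,\ \sqrt{1-\|a\|^2}\,u\big),\qquad \xi_i=(w_{\mathcal C},\ w_A,\ X),$$
where $u,X\in\mathbb R^n$ and $n=d-|\mathcal C|-|A|$.

Given the basis and all vectors other than $\xi_v$, the direction $o$ is uniform on its sphere. Hence $a$, $u$ and $(O_{G'},w_A,X)$ are mutually independent. Moreover, $u$ is a uniform unit vector and $X\sim\mathcal N(0,I_n)$.

The observations $O_G$ are determined by $O_{G'},a,u$ and two further quantities: the coordinates of $\xi_v$ along $\mathcal C$, and the length of its remaining component. These two are jointly independent of $(Y,O_{G'},a,u)$. Therefore $\iota\le I(Y;O_{G'},a,u)$.

Now
$$Y=\langle a,w_A\rangle+\sqrt{1-\|a\|^2}\,\langle u,X\rangle,$$
and $O_{G'}$ determines $w_A$. Both $Y$ and $\langle u,X\rangle$ are standard Gaussian. Comparing their conditional entropies and applying (6) and (7) gives
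$$I(Y;O_{G'},a,u)=-\tfrac12\mathbb E\log(1-\|a\|^2)+I(\langle u,X\rangle;O_{G'},u)\le\frac{|A|}{d}+\frac2d\,I(X;O_{G'}).$$

Write $X=(w_F,X')$. Because the basis was completed at random, the direction of $X'$ is independent of $(O_{G'},w_F,\|X'\|)$. The coordinates of $w_F$ and the length $\|X'\|$ are mutually independent, so
$$I(X;O_{G'})=\sum_{f\in F}I(w_f;O_{G'},w_{F_{<f}})+I(\|X'\|;O_{G'},w_F).$$
Given $O_{G'}$, the coordinates $w_{F_{<f}}$ carry the same information as the inner products of $\xi_i$ with the vectors indexed by $F_{<f}$. Thus the term indexed by $f$ equals $\iota_f$.

For the last term, reveal all vectors other than $\xi_i$, and the inner products of $\xi_i$ with those indexed by $\mathcal C\cup F\cup\partial i$. This exposes $q\le D$ Gaussian coordinates of $X'$ and leaves $n'\ge d/2$ hidden. By (7), the term is at most $\mathsf h(\chi^2_{n'+q})-\mathsf h(\chi^2_{n'})\le2D/d$. This proves (9).

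**Summing the recursion.** Start at the root for $v_1\in U$. Apply (9) at levels $1,\dots,R$, and apply (8) at level $R+1$. A configuration at level $r$ is determined by its sequence $(v_1,\dots,v_r)$ of distinguished vertices.

By induction, every added edge that avoids $i$ has both ends in $\partial v_1\cup\dots\cup\partial v_{r-1}$. The neighbors of $v_r$ therefore lie in $\partial v_1\cup\dots\cup\partial v_r$. There are at most $rD$ of them, which verifies the size condition used above.

Call a sequence a *chain* if each term after the first is adjacent in $H$ to an earlier term. There are at most $(r-1)!\,D^{r-1}$ chains of length $r$ starting at $v_1$. The total weight of level $r\le R+1$ is consequently at most
$$(2/d)^{r-1}(r-1)!\,D^{r-1}\le(2RD/d)^{r-1}\le4^{-(r-1)}.$$

Let $n_r(v_1,i)$ count the chains of length $r$ that start at $v_1$ and end in $\partial i$. Each element of a set $A$ at level $r$ gives a distinct such chain of length $r+1$. Hence the root satisfies
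$$\iota\le\frac43\cdot\frac{4D}{d^2}+4^{-R}\frac Dd+\beta(v_1,i)\le\frac{6D}{d^2}+\beta(v_1,i),$$
where
$$\beta(v_1,i)=\frac1d\sum_{r=1}^R(2/d)^{r-1}n_{r+1}(v_1,i).$$

This quantity vanishes if $i$ is at distance more than $R+1$ from $v_1$. Also, each chain ends in $\partial i$ for at most $D$ values of $i$, so
$$\sum_i\beta(v_1,i)\le\frac Dd\sum_{r=1}^R(2/d)^{r-1}r!\,D^r\le\frac{D^2}{d}\sum_{r\ge1}r\,4^{-(r-1)}\le\frac{2D^2}{d}.$$
Taking $b_i=\sum_{v\in U}\beta(v,i)$ completes the proof. ∎
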